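# A DISTRIBUTION-FREE CHOICE OF THE NUMBER OF PILOT STAGES FOR PLUG-IN BANDWIDTH SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The direct plug-in bandwidth for kernel density estimation is computed through several pilot stages, usually two. For smooth densities all positive numbers of stages are equivalent to first order. We study the method without smoothness assumptions, for the Gaussian kernel, a fixed number of stages and a robust estimate of scale. For a scalar bandwidth and every square integrable density, an additional stage almost surely does not increase the integrated squared error to first order, and for some densities it improves the rate. On the other hand, with Gaussian pilot kernels the univariate estimator is $L_1$ consistent for all densities if and only if there are at most eleven stages. Hence eleven is the best universally consistent number of stages in this first-order sense. The corresponding number is three in dimension two, one in dimensions three and four, and zero beyond. The same consistency thresholds hold for unconstrained bandwidth matrices. In particular, the two-stage matrix selector is inconsistent for some densities in every dimension $d\ge3$, and for the Laplace density when $d\ge6$.

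**Keywords:** Bandwidth selection, density estimation, plug-in rule, universal consistency.

**AMS Subject Classification (2020):** Primary 62G07, Secondary 62G20.

## 1. Introduction

Park and Marron (1992) asked how many pilot stages a plug-in bandwidth selector should use. This paper gives an asymptotic answer that does not depend on the unknown density.

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^d$, let $K$ be the standard normal density and put $K_h(x)=h^{-d}K(x/h)$. The kernel estimator and its integrated squared error are

$$f_{nh}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad \mathrm{ISE}(h)=\int(f_{nh}-f)^2 .$$

Like Chiu (1991), we work in the Fourier domain. Write $\varphi$ and $\varphi_n$ for the true and empirical characteristic functions. Fix an even $\nu\ge2$ and set

$$D_k=d+4+k\nu,\qquad w(t)=e^{-|t|^2/2}\sum_{s=0}^{\nu/2-1}\frac{|t|^{2s}}{2^ss!},$$

$$\hat\theta_k(g)=(2\pi)^{-d}\int|t|^{4+k\nu}\,w(gt)\,|\varphi_n(t)|^2dt. \tag{1}$$

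Let $\theta_k(g)$ be the same integral with $\varphi$ in place of $\varphi_n$. For $d=1$, $w$ is the Fourier transform of the Gaussian-based kernel of order $\nu$ (Wand and Schucany, 1990). Up to sign, (1) is then the usual kernel estimator of $\psi_r=\int f^{(r)}f$ with $r=4+k\nu$ (Jones and Sheather, 1991).

If $\theta_0(0)<\infty$, the asymptotically optimal bandwidth is $h_0=\{c_0/(n\theta_0(0))\}^{1/D_0}$, where $c_0=dR(K)$ and $R(K)=\int K^2$. The $\ell$-stage plug-in bandwidth $\hat h_\ell=g_0$ estimates it as follows.

1. Replace $\theta_\ell(0)$ by its value $c'_\ell\hat\sigma^{-D_\ell}$ at a reference density with estimated scale $\hat\sigma$, and put $g_\ell=\{c_\ell/(nc'_\ell\hat\sigma^{-D_\ell})\}^{1/D_\ell}$.

2. For $k=\ell-1,\dots,0$, put
$$g_k=\big\{c_k/(n\hat\theta_k(g_{k+1}))\big\}^{1/D_k}. \tag{2}$$

The customary constants are given in Wand and Jones (1995, Section 3.6). Our results hold for any positive $c_1,c_2,\dots$ and $c'_0,c'_1,\dots$. We require of the scale estimate that

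$$0<\liminf\hat\sigma\le\limsup\hat\sigma<\infty\quad\text{almost surely.}\tag{S}$$

The sample interquartile range, averaged over the coordinates if $d>1$, satisfies (S) for every density. So does its minimum with a multiple of the standard deviation. The standard deviation alone satisfies (S) when the variance is finite.

For smooth densities, Tenreiro (2003) obtained one common rate of convergence for all $\ell\ge2$. Chacón and Tenreiro (2008, 2013) found in simulations that difficult densities benefit from many more stages. They proposed to use

$$\hat\ell(L)=\operatorname*{argmin}_{0\le\ell\le L}\mathrm{CV}(\hat h_\ell),\qquad \mathrm{CV}(h)=\int f_{nh}^2-\frac{2}{n(n-1)}\sum_{i\ne j}K_h(X_i-X_j).$$

Their preprint proves that this choice is asymptotically as good as the best $\ell\le L$, for smooth densities with a tail condition and a compactly supported kernel.

Less is known without smoothness. Van Es and Hoogstrate (1997) studied how far plug-in rules adapt to jumps and kinks, and Loader (1999) argued that they oversmooth difficult densities. Kabgani and Lotfian (2026) treated a one-pilot rule when $f''$ exists weakly and is square integrable. Cross-validation is asymptotically optimal for bounded densities (Stone, 1984), but inconsistent for some unbounded ones (Devroye, 1989). Sharp peaks can also defeat the discrepancy principle (Mildenberger, 2011). We know of no earlier work that relates the number of stages to universal consistency.

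Section 2 shows that, to first order, further stages never increase the ISE of a square integrable density. Section 3 finds, for each $\ell$, the spaces $L_p$ on which the estimator is always $L_1$ consistent, and deduces the best number of stages. Section 4 treats consistency for bandwidth matrices. Section 5 contains the proofs. Throughout, $f$, $\ell$ and $L$ are fixed as $n\to\infty$.

## 2. The integrated squared error as a function of the number of stages

The first result says that a plug-in bandwidth with at least one stage never undersmooths asymptotically.

**Theorem 1.** *Let $f\in L_2$ and assume (S). Almost surely:*

a) *For every $\ell\ge1$,* $\ \mathrm{ISE}(\hat h_\ell)\big/\inf_{h\ge\hat h_\ell}\mathrm{ISE}(h)\to1.$

b) *For every $L\ge0$,* $\ \mathrm{ISE}(\hat h_L)\big/\min_{0\le\ell\le L}\mathrm{ISE}(\hat h_\ell)\to1.$

Thus the oracle property for which $\hat\ell(L)$ was designed belongs to the constant choice $\ell=L$, on the whole of $L_2$. No data-based rule with values in $\{0,\dots,L\}$ improves on it to first order.

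To see that each stage can bring a real gain, let $f_\beta$ be the density with characteristic function $(1+|t|^2)^{-\beta/4}$, where $\beta>0$. It is the density of $(2\Gamma)^{1/2}Z$, with $Z$ standard normal and $\Gamma$ an independent gamma variable of shape $\beta/4$. It is spherically symmetric and unimodal with exponential tails, and $f_4$ is the Laplace density. Minkowski's inequality gives $\|f_\beta\|_p\le C\,\mathbb E\,\Gamma^{-d(1-1/p)/2}$, so

$$f_\beta\in L_p\quad\text{if}\quad\beta>2d(1-1/p). \tag{3}$$

For $0\le\beta<d+4$ define

$$A_\ell(\beta)=\sum_{k=0}^{\ell}\frac1{D_k}\prod_{j<k}\Big(1-\frac\beta{D_j}\Big),\qquad\text{so that}\qquad 1-\beta A_\ell(\beta)=\prod_{j=0}^\ell\Big(1-\frac\beta{D_j}\Big). \tag{4}$$

As $\ell$ grows, $A_\ell(\beta)$ increases strictly to $1/\beta$. For $\ell\ge1$ it is strictly decreasing in $\beta$. We write $a_n\asymp b_n$ if $a_n/b_n$ is eventually bounded away from zero and infinity.

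**Theorem 2.** *Let $f=f_\beta$ with $0<\beta<d+4$, and assume (S). Almost surely, for all $\ell,L\ge0$:*

a) $\hat h_\ell\asymp n^{-A_\ell(\beta)}$.

b) *If $\beta>d$, then $\mathrm{ISE}(\hat h_\ell)\asymp n^{-(\beta-d)A_\ell(\beta)}$.*

c) *If $\beta<d$, then $\hat\ell(L)=L$ for all large $n$.*

For the univariate Laplace density and $\nu=2$, the ISE has order $n^{-3/5}$, $n^{-5/7}$ and $n^{-56/75}$ for $\ell=0,2,11$. The optimal bandwidth gives $n^{-3/4}$. This is partial adaptation of the kind studied by van Es and Hoogstrate (1997).

## 3. Universal consistency and the choice of the number of stages

Additional stages have a cost outside $L_2$. There we use the $L_1$ error, which is defined for every density and never exceeds 2. Put

$$\beta_\ell=\min\{\beta\ge0:A_\ell(\beta)\le1/d\},\qquad p_\ell=\frac{2d}{2d-\beta_\ell}.$$

By (4), $\beta_\ell<d$. The numbers $p_\ell\in[1,2)$ are nondecreasing and tend to 2.

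**Theorem 3.** *Assume (S), and let $\ell\ge0$ and $p\ge1$.*

a) *If $p\ge p_\ell$, then $\int|f_{n\hat h_\ell}-f|\to0$ almost surely for every density $f\in L_p$.*

b) *If $f=f_\beta$ with $0<\beta<\beta_\ell$, then $\int|f_{n\hat h_\ell}-f|\to2$ almost surely. If $p<p_\ell$, some of these densities belong to $L_p$.*

c) *Both statements hold for $\hat h_{\hat\ell(L)}$, with $p_L$ and $\beta_L$ in place of $p_\ell$ and $\beta_\ell$.*

Call a selector *universally consistent* if its $L_1$ error tends to zero almost surely for every density. Since $p_\ell=1$ exactly when $A_\ell(0)\le1/d$, the critical number of stages is

$$\ell^*=\max\Big\{\ell\ge0:\ \sum_{k=0}^{\ell}\frac1{d+4+k\nu}\le\frac1d\Big\}.$$

Theorems 1b, 2b and 3 immediately give the main result.

**Corollary 1.** *Suppose that $\hat\sigma$ satisfies (S) for every density.*

a) *The selector $\hat h_\ell$ is universally consistent if and only if $\ell\le\ell^*$. The selector $\hat h_{\hat\ell(L)}$ is universally consistent if and only if $L\le\ell^*$.*

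b) *If $\ell<\ell^*$, then $\limsup\mathrm{ISE}(\hat h_{\ell^*})/\mathrm{ISE}(\hat h_\ell)\le1$ almost surely for every $f\in L_2$. For $f=f_\beta$ with $d<\beta<d+4$, the ratio tends to zero.*

For $d=1$ and $\nu=2$,

$$\tfrac15+\tfrac17+\dots+\tfrac1{27}=0.968\ldots,\qquad \tfrac15+\tfrac17+\dots+\tfrac1{29}=1.0025\ldots,$$

so $\ell^*=11$. Table 1 lists other cases.

| Dimension $d$ | 1 | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|---|
| $\nu=2$ | 11 | 3 | 1 | 1 | 0 | 0 |
| $\nu=4$ | 41 | 5 | 2 | 1 | 1 | 0 |

TABLE 1. *The largest universally consistent number of stages.*

The comparison in Corollary 1 is of first order, so it does not exclude that fewer stages do better for smooth densities at a given sample size. The failure at $d=1$, $\nu=2$, $\ell=12$ is also very slow, because the second sum above barely exceeds one.

The threshold concerns the selector as it is usually defined. The modified bandwidth $\max\{\hat h_\ell,(n^{-1}\log n)^{1/d}\}$ is universally consistent for every $\ell$, by Lemmas 2 and 4 below. By (10), it eventually equals $\hat h_\ell$ when $f\in L_2$. A floor of this kind is therefore advisable whenever more than $\ell^*$ stages are used.

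The solve-the-equation rule of Sheather and Jones (1991) needs no floor. Here $d=1$ and $\nu=2$, and $\hat h_{\rm SJ}$ is any positive solution $h$ of

$$nh^5\,\hat\theta_0\big(c\,\hat\rho^{1/7}h^{5/7}\big)=c_0,\qquad \hat\rho=\frac{\hat\theta_0(c'\hat\sigma n^{-1/7})}{\hat\theta_1(c''\hat\sigma n^{-1/9})},$$

for positive constants $c,c',c''$.

**Proposition 1.** *For every density for which (S) holds, $\int|f_{n\hat h_{\rm SJ}}-f|\to0$ almost surely.*

## 4. Unconstrained bandwidth matrices

Let $d\ge2$ and $\nu=2$. For a positive definite matrix $H$ with determinant $|H|$, let $K_H$ be the $N(0,H)$ density and $f_{nH}$ the corresponding estimator. Put

$$\mu_G(dt)=(2\pi)^{-d}e^{-t^\top Gt/2}|\varphi_n(t)|^2dt .$$

In Fourier form, the $\ell$-stage selector $\hat H_\ell=G_0$ of Chacón and Duong (2010, 2013) is the following.

1. Let $G_\ell$ be a constant multiple of $n^{-2/D_\ell}\hat S$, where $\hat S$ is a scatter matrix estimate.

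2. For $k=\ell-1,\dots,1$ and $r=2k+2$, let $G_k$ minimize the Euclidean norm $\|a(G)-b(G)\|$, where
$$a(G)=\frac{(2\pi)^{-d}}n\int t^{\otimes r}e^{-t^\top Gt/2}dt,\qquad b(G)=\frac12\int t^{\otimes r}(t^\top Gt)\,d\mu_{G_{k+1}} .$$

3. If $\ell\ge1$, let $G_0$ minimize
$$Q(H)=\frac{R(K)}{n|H|^{1/2}}+\frac14\int(t^\top Ht)^2\,d\mu_{G_1}.$$

All minima are global, over the positive definite matrices. Condition (S) is now imposed on the eigenvalues of $\hat S$. It holds for the sample covariance matrix when second moments are finite, and for the diagonal matrix of squared interquartile ranges always.

**Theorem 4.** *Let $d\ge2$ and $\nu=2$, and assume (S).*

a) *If $\ell\le\ell^*$, then $\int|f_{n\hat H_\ell}-f|\to0$ almost surely, with no further condition on $f$.*

b) *If $\ell>\ell^*$ and $f=f_\beta$ with $0<\beta<\beta_\ell$, then $\int|f_{n\hat H_\ell}-f|\to2$ almost surely.*

So the customary two stages are safe in the plane and in no higher dimension. Moreover,

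$$A_2(4)=\frac{3(d+4)}{(d+6)(d+8)}$$

exceeds $1/d$ for $d\ge6$. In those dimensions the two-stage estimator of the Laplace density has, in the limit, the largest possible $L_1$ error. We do not claim a matrix version of Theorem 1.

## 5. Proofs

All statements about the sample hold almost surely for large $n$. The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the realization, but not on $n$ or on a bandwidth varying in a stated range.

We use two concentration inequalities.

- If changing one observation changes a statistic $Z$ by at most $b$, then $\mathrm P(Z-\mathbb EZ\ge x)\le e^{-2x^2/(nb^2)}$ (McDiarmid, 1989).

- Let $Z=\sup_q\sum_iq(X_i)$, over a countable class of centred functions with $|q|\le b$ and $n\mathbb Eq(X_1)^2\le s^2$. Then (Klein and Rio, 2005, Theorems 1.1 and 1.2)
$$\mathrm P(|Z-\mathbb EZ|\ge x)\le2\exp\{-x^2/(2s^2+4b\,\mathbb EZ+3bx)\}. \tag{5}$$

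Since $\varphi_n\to\varphi$ uniformly on compact sets, there is $\delta_0>0$ such that

$$|\varphi_n(t)|\ge1/2\quad\text{for }|t|\le\delta_0. \tag{6}$$

Put

$$Z_n(h)=\|f_{nh}-K_h*f\|_2,\qquad V(h)=R(K)/(nh^d).$$

The function $w$ decreases in $|t|$ from $w(0)=1$, and $|t|^jw(t)\le C_je^{-|t|^2/4}$. Hence $\hat\theta_k$ and $\theta_k$ are decreasing. Plancherel's identity shows that $Z_n$ is decreasing too, and with the triangle inequality it gives

$$\theta_k(g)\lesssim g^{d-D_k}\|K_{g/2}*f\|_2^2,\qquad \big|\hat\theta_k(g)^{1/2}-\theta_k(g)^{1/2}\big|\lesssim g^{(d-D_k)/2}Z_n(g/2). \tag{7}$$

**Lemma 1.** *For every density, every $k\ge0$ and every $\kappa>0$:*

a) $Z_n(g)\lesssim(ng^d)^{-1/2}\log n$ *for $n^{-\kappa}\le g\le1$.*

b) $\min(1,g^{-D_k})\lesssim\hat\theta_k(g)\lesssim g^{-D_k}$ *for $g>0$.*

c) $\hat\theta_{k+1}(g)\lesssim(g^{-1}\log n)^\nu\,\hat\theta_k(g)$ *for $n^{-\kappa}\le g\le1$.*

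*Proof:* We have $\mathbb EZ_n(g)^2\le V(g)$, and one observation changes $Z_n(g)$ by at most $2\{V(g)/n\}^{1/2}$. So $Z_n(g)>(1+\log n)V(g)^{1/2}$ has probability at most $e^{-(\log n)^2/2}$. The Borel–Cantelli lemma gives a) on a dyadic grid, and monotonicity extends it to the interval.

Part b) follows from $|\varphi_n|\le1$, and from (6) on the ball $|t|\le\min(\delta_0,1/g)$.

For c), split the integral at $|t|=g^{-1}\log n$. The inner part is at most $(g^{-1}\log n)^\nu\hat\theta_k(g)$. The outer part is $\lesssim g^{-D_{k+1}}e^{-(\log n)^2/8}=o(1)$, whereas $\hat\theta_k(g)\gtrsim1$. □

The next lemma is the key step. Whatever the density, consecutive bandwidths are separated by a power of $n$, and this makes the sampling error of every stage negligible.

**Lemma 2.** *Let $f$ be any density, assume (S) and let $\ell\ge1$. There is $\gamma>0$ such that, for $0\le k<\ell$,*

$$n^{-A_\ell(0)}\lesssim g_k\lesssim n^{-1/D_k},\qquad g_k/g_{k+1}\lesssim n^{-\gamma},$$

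$$n\,g_k^{D_k}\,\theta_k(g_{k+1})\to c_k. \tag{8}$$

*Proof:* By (S), $g_\ell\asymp n^{-1/D_\ell}$. Lemma 1b and (2) give successively $n^{-1/D_k}g_{k+1}\lesssim g_k\lesssim n^{-1/D_k}$. This proves the first claim. It also proves the second for $k=\ell-1$, since $D_{\ell-1}<D_\ell$.

Let $k\le\ell-2$ and suppose that the second claim holds for $k+1$. Then $g_{k+1}\le g_{k+2}$, and Lemma 1c gives

$$g_k^{-D_k}\asymp n\hat\theta_k(g_{k+1})\ge n\hat\theta_k(g_{k+2})\gtrsim\Big(\frac{g_{k+2}}{\log n}\Big)^{\nu}n\hat\theta_{k+1}(g_{k+2})\asymp\Big(\frac{g_{k+2}}{\log n}\Big)^{\nu}g_{k+1}^{-D_k-\nu}.$$

Thus $(g_k/g_{k+1})^{D_k}\lesssim(g_{k+1}\log n/g_{k+2})^\nu$, which is the second claim for $k$ with a smaller $\gamma$.

Finally, (7), Lemma 1a and (2) yield

$$\bigg|1-\Big\{\frac{\theta_k(g_{k+1})}{\hat\theta_k(g_{k+1})}\Big\}^{1/2}\bigg|\lesssim\frac{\log n}{\{ng_{k+1}^{D_k}\hat\theta_k(g_{k+1})\}^{1/2}}\asymp\Big(\frac{g_k}{g_{k+1}}\Big)^{D_k/2}\log n\to0 .$$

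Together with (2), this proves (8). □

For $f\in L_2$ put $M=V+B$, where

$$B(h)=\|K_h*f-f\|_2^2=(2\pi)^{-d}\int\big(1-e^{-h^2|t|^2/2}\big)^2|\varphi(t)|^2dt.$$

The function $B$ is increasing, and $B(h)\gtrsim\min(1,h^4)$. Approximations like the following go back to Marron and Härdle (1986). We include a proof because $f$ may be unbounded.

**Lemma 3.** *If $f\in L_2$ and $\kappa>0$, then $\sup_{h\ge n^{-\kappa}}|\mathrm{ISE}(h)/M(h)-1|\to0$.*

*Proof:* Let $h_1=n^{-1/(d+5)}$. For $h\ge h_1$, monotonicity and Lemma 1a give $Z_n(h)^2+V(h)\lesssim h_1^5(\log n)^2$, while $B(h)\gtrsim h_1^4$. The triangle inequality settles this range.

Let $n^{-\kappa}\le h\le h_1$. If $\|u\|_2=1$, then $\|K_h*u\|_\infty\le(nV)^{1/2}$ and

$$\int(K_h*u)^2f\le\|K_h*u\|_\infty\|K_h*u\|_2\|f\|_2\le(nV)^{1/2}\|f\|_2 .$$

Hence $V^{-1/2}\langle u,f_{nh}-K_h*f\rangle$ is a sum of the kind in (5), with $b=2n^{-1/2}$ and $s^2\le Ch_1^{d/2}$. Its supremum over a countable dense set of unit vectors is $V^{-1/2}Z_n$, whose mean is at most one.

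By (5), the variance of $V^{-1/2}Z_n$ tends to zero uniformly in $h$. Also $\mathbb EZ_n^2=V-\|K_h*f\|_2^2/n=V\{1+O(h_1^d)\}$. So the mean tends to one uniformly. Apply (5) to $V^{-1/2}Z_n$, and again to the single vector $u=(K_h*f-f)/B^{1/2}$. For each $\varepsilon>0$ we obtain

$$|Z_n^2-V|\le\varepsilon V,\qquad|\langle K_h*f-f,\ f_{nh}-K_h*f\rangle|\le\varepsilon(VB)^{1/2},$$

except with probability $O(e^{-n^{c}})$, where $c>0$ does not depend on $h$. These inequalities imply $|\mathrm{ISE}-M|\le2\varepsilon M$.

The Borel–Cantelli lemma now gives the assertion on a geometric grid of ratio $1+1/n$. For $h,h'$ in the same cell, $\|K_h-K_{h'}\|_2\lesssim n^{-1/2}V(h)^{1/2}$. This bounds the oscillation of both $\mathrm{ISE}^{1/2}$ and $B^{1/2}$ on the cell, and the lemma follows. □

**Proof of Theorem 1:** a) Write $h=g_0$ and $g=g_1$, and fix $\varepsilon>0$. Since $w(t)\le\min(1,C_0e^{-|t|^2/4})$, there is $\delta>0$ such that $w(t)\le(1+\varepsilon)e^{-\delta^2|t|^2}$ for all $t$. Differentiating $B$ and using $1-e^{-u}\ge ue^{-u}$, we get for $s\le\delta g$

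$$sB'(s)\ge(2\pi)^{-d}s^4\int|t|^4e^{-s^2|t|^2}|\varphi(t)|^2dt\ge\frac{s^4\theta_0(g)}{1+\varepsilon}.$$

On the other hand, (8) gives, uniformly in $s$,

$$-sV'(s)=\frac{c_0}{ns^d}=\{1+o(1)\}\,(h/s)^{d+4}s^4\theta_0(g).$$

So $M$ increases on $[(1+\varepsilon)h,\delta g]$, an interval that is nonempty by Lemma 2.

On $[h,(1+\varepsilon)h]$ we have $M(s)\ge(1+\varepsilon)^{-d}M(h)$. For $s>\delta g$ we have $M(s)\ge B(\delta g)=M(\delta g)-V(\delta g)$, and $V(\delta g)=o(V(h))$ by Lemma 2. Therefore

$$\inf_{s\ge h}M(s)\ge\{(1+\varepsilon)^{-d}-o(1)\}M(h).$$

As $\varepsilon$ is arbitrary, Lemma 3 gives a).

b) We may take $L\ge1$. Suppose first that $\theta_0(0)<\infty$. Then (8) gives $\hat h_L/h_0\to1$, and dominated convergence gives $B(s)\sim s^4\theta_0(0)/4$ as $s\to0$. Hence $M(\hat h_L)/\inf_sM(s)\to1$, and Lemma 3 applies.

Suppose now that $\theta_0(0)=\infty$, so that $\theta_k(0)=\infty$ for all $k$. In the procedure with $\ell+1$ stages, (2) and (8) give $\hat\theta_\ell(g_{\ell+1})\sim\theta_\ell(g_{\ell+1})\to\infty$. This eventually exceeds the reference value $c'_\ell\hat\sigma^{-D_\ell}$, so $g_\ell$ is smaller than in the procedure with $\ell$ stages. Each step (2) is an increasing map, and therefore $\hat h_{\ell+1}\le\hat h_\ell$. This monotonicity argument is Lemma 1 of Chacón and Tenreiro (2008). Now apply a) with $\ell=L$. □

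**Proof of Theorem 2:** Define exponents by

$$e_\ell=1/D_\ell,\qquad e_k=1/D_k+(1-\beta/D_k)e_{k+1}. \tag{9}$$

Then $e_0=A_\ell(\beta)$ and $1-\beta e_k=\prod_{j=k}^\ell(1-\beta/D_j)>0$. The substitution $u=gt$ shows that $\theta_k(g)\asymp g^{\beta-D_k}$ as $g\to0$, because $\beta<D_k$. By (8) and induction, $g_k\asymp n^{-e_k}$. This is a). In particular, $n\hat h_\ell^\beta$ grows like a positive power of $n$.

If $d<\beta<d+4$, the same substitution gives $B(h)\asymp h^{\beta-d}$ as $h\to0$. Thus $V(\hat h_\ell)=o(B(\hat h_\ell))$, and b) follows from Lemma 3.

If $\beta<d$, then $\|K_h*f\|_2^2\asymp h^{\beta-d}$ as $h\to0$. By Lemma 1a, $\|f_{nh}\|_2^2$ has the same order when $h\asymp\hat h_\ell$. Moreover,

$$\mathrm{CV}(h)=\|f_{nh}\|_2^2-\frac{2n}{n-1}\|f_{n,h/\sqrt2}\|_2^2+\frac{2K(0)}{(n-1)h^d},$$

and $\|f_{nh}\|_2\le\|f_{n,h/\sqrt2}\|_2$. The last term is negligible at $\hat h_\ell$, so $-\mathrm{CV}(\hat h_\ell)\asymp n^{(d-\beta)A_\ell(\beta)}$. The exponent increases strictly with $\ell$, which proves c). □

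For scalar bandwidths the next lemma is classical (Devroye and Györfi, 1985). The use of bounded differences in this context is due to Devroye (1991).

**Lemma 4.** *Let $f$ be any density and let $\hat H$ be a sequence of data-dependent positive definite matrices.*

a) *If $\hat H\to0$ and $n|\hat H|^{1/2}\to\infty$, then $\int|f_{n\hat H}-f|\to0$.*

b) *If $n|\hat H|^{1/2}\to0$, then $\int|f_{n\hat H}-f|\to2$.*

*Proof:* a) Continuity of translation in $L_1$ gives $\|K_{\hat H}*f-f\|_1\to0$. Put $J(H)=\|f_{nH}-K_H*f\|_1$. Separate the observations outside the ball of radius $\rho$, and apply to the rest the Cauchy–Schwarz inequality with weight $(1+|x|)^{d+1}$. For $H\le I$ this gives

$$\mathbb EJ(H)\le2\mathrm P(|X_1|>\rho)+C_\rho(n|H|^{1/2})^{-1/2}.$$

Given $\varepsilon>0$, choose $m$ so that $\mathbb EJ(H)\le\varepsilon$ whenever $H\le I$ and $n|H|^{1/2}\ge m$. For such $H$, bounded differences give $\mathrm P(J(H)>2\varepsilon)\le e^{-n\varepsilon^2/2}$. Only polynomially many of these matrices have entries in $n^{-3}\mathbb Z$, so eventually $J\le2\varepsilon$ at all of them.

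The hypotheses imply $n^{-2}I\le\hat H\le I$. Rounding the entries of $3\hat H/4$ therefore gives one of these grid matrices $H'$ with $\hat H/2\le H'\le\hat H$. Since $K_{\hat H}$ is the convolution of $K_{H'}$ with a probability measure, $J(\hat H)\le J(H')\le2\varepsilon$.

b) The union of the ellipsoids $\{X_i+\hat H^{1/2}x:|x|\le\rho\}$ has volume tending to zero. Its mass under $f$ thus tends to zero, while its mass under $f_{n\hat H}$ is at least $\int_{|x|\le\rho}K$. Let $\rho\to\infty$. □

**Proof of Theorem 3:** For $\ell=0$, Lemma 4a applies at once. Let $\ell\ge1$, let $f\in L_q$ with $1\le q<2$, and put $\beta=2d(1-1/q)<d$.

Young's inequality gives $\|K_g*u\|_2^2\le Cg^{\beta-d}\|u\|_q^2$. Apply it to $u=f-\min(f,m)$, note that $\min(f,m)\in L_2$, and let $m\to\infty$. This shows that $\|K_g*f\|_2^2=o(g^{\beta-d})$ as $g\to0$. By (7), $\theta_k(g)=o(g^{\beta-D_k})$. Hence (8) implies

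$$g_k\big/\big(n^{-1/D_k}g_{k+1}^{1-\beta/D_k}\big)\to\infty\qquad(0\le k<\ell).$$

Iterating as in (9), we obtain

$$n^{A_\ell(\beta)}\hat h_\ell\to\infty. \tag{10}$$

In a), $f\in L_1\cap L_p\subset L_{p_\ell}$, so we may take $q=p_\ell$ and $\beta=\beta_\ell$. Then $n\hat h_\ell^d\to\infty$ by (10), and $\hat h_\ell\to0$ by Lemma 2. Lemma 4a applies.

In b), $A_\ell(\beta)>1/d$, so Theorem 2a gives $n\hat h_\ell^d\to0$ and Lemma 4b applies. If $p<p_\ell$, choose $\beta$ between $2d(1-1/p)$ and $\beta_\ell$ and use (3).

Part c) follows from a), b), the monotonicity of $p_\ell$ and Theorem 2c. □

**Proof of Proposition 1:** Lemma 1b, Lemma 1c and the monotonicity of $\hat\theta_0$ give $n^{-2/9}(\log n)^{-2}\lesssim\hat\rho\lesssim n^{5/7}$. Let $h$ be a solution and put $g=c\hat\rho^{1/7}h^{5/7}$. By Lemma 1b, $n^{-1/5}g\lesssim h\lesssim n^{-1/5}\max(1,g)$. Solving for $h$,

$$n^{-7/10}\hat\rho^{1/2}\lesssim h\lesssim\max(n^{-1/5},\,n^{-7/10}\hat\rho^{1/2}).$$

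Thus $n^{-73/90}/\log n\lesssim h\lesssim n^{-1/5}$, and Lemma 4a applies. □

For Theorem 4 we must control the shape of the pilot matrices. At step $k\in\{0,\dots,\ell-1\}$ write $r=2k+2$ and $\mu=\mu_{G_{k+1}}$, so that $D_k=d+r+2$, and set

$$m=\int|t|^{r+2}d\mu,\qquad N=\min_{|e|=1}\int|t|^{r-2}(e^\top t)^4d\mu,\qquad g=(nm)^{-1/D_k}.$$

Note that $0<N\le m$. Let $\lambda\le\Lambda$ be the extreme eigenvalues of $G_k$, and put $\alpha=n^{-1}|G_k|^{-1/2}\lambda^{-r/2}$.

**Lemma 5.** *Let $1\le k<\ell$. Put $\chi=1$ if $d=2$ and $\chi=m/N$ otherwise. With constants depending only on $d$ and $k$,*

$$\Lambda^2N\lesssim\chi\,g^4m,\qquad\alpha\lesssim\chi^{1/2}g^2m.$$

*Proof:* Write $G=G_k$ and $\Delta=\|a(G)-b(G)\|$. Since $r$ is even, $\|\int t^{\otimes r}d\pi\|\asymp\int|t|^rd\pi$ for every positive measure $\pi$. In particular, $\|a(G)\|\asymp\alpha$.

We have $a(sG)=s^{-(d+r)/2}a(G)$ and $b(sG)=s\,b(G)$. Choose $s$ so that these two vectors have the same norm. Minimality of $G$ then gives $|s^{(d+r)/2}-s^{-1}|\le2$, so $s\asymp1$ and $\|b(G)\|\asymp\alpha$. Put $W=\int|t|^{r-2}(t^\top Gt)^2d\mu$. The Cauchy–Schwarz inequality and the definition of $N$ yield

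$$\alpha^2\lesssim mW,\qquad\Lambda^2N\le W. \tag{11}$$

It remains to prove that $W\lesssim\chi g^4m$.

The polynomial $|t|^{r-2}t^\top Gt$ is a linear function of $t^{\otimes r}$, of norm $\lesssim\Lambda$. Applying this function to $a(G)-b(G)$ gives $W\lesssim\lambda\alpha+\Lambda\Delta$.

If the first term is the larger, (11) gives $\alpha\lesssim\lambda m$. Since also $\alpha\le n^{-1}\lambda^{-(d+r)/2}$,

$$W\lesssim\min\{\lambda^2m,\ n^{-1}\lambda^{1-(d+r)/2}\}\le g^4m.$$

If the second term is the larger, (11) gives $W\lesssim\Delta(W/N)^{1/2}$. In either case,

$$W\lesssim g^4m+\Delta^2/N. \tag{12}$$

Comparison with the matrix $g^2I$ gives $\Delta\lesssim g^2m$. This proves the lemma for $d>2$.

For $d=2$ we construct a better competitor. Put $\omega=(N/m)^{1/4}\le1$ and $q(t)=\omega^2|t|^2+(e^\top t)^2$, where the unit vector $e$ minimizes $\int|t|^{r-2}q^2d\mu$. The minimum is at most $2\omega^4m+2N=4N$. Use orthonormal coordinates with $t_2=e^\top t$. Stationarity in $e$ gives

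$$\int|t|^{r-2}t_1t_2\,q\,d\mu=0. \tag{13}$$

At the matrix $s(\omega^2I+ee^\top)$, the vectors $a$ and $b$ consist of the moments of order $r$ of

$$\pi_1=n^{-1}(2\pi)^{-2}e^{-sq/2}dt\qquad\text{and}\qquad\pi_2=\tfrac12sq\,d\mu.$$

Choose $s$ so that $\int|t|^rd\pi_1=\int|t|^rd\pi_2$. Computed from $\pi_2$, the common value lies between $s\omega^2m/2$ and $s(mN)^{1/2}=s\omega^2m$. Computed from $\pi_1$, it is $\lesssim n^{-1}(s\omega^2)^{-(r+2)/2}$. Hence $s\omega^2\lesssim g^2$.

Both measures integrate $|t|^{r-2}t_1t_2$ to zero, by symmetry and by (13). Furthermore,

$$\int|t|^{r-2}t_2^2\,d\pi_1\lesssim\omega^2\int|t|^rd\pi_1\le sN,\qquad\int|t|^{r-2}t_2^2\,d\pi_2\le2sN.$$

The forms of degree $r$ are spanned by $|t|^r$, $|t|^{r-2}t_1t_2$ and the monomials divisible by $t_2^2$. Those monomials are bounded in absolute value by $|t|^{r-2}t_2^2$. Therefore

$$\Delta\lesssim sN=s\omega^2(mN)^{1/2}\lesssim g^2(mN)^{1/2},$$

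and (12) gives $W\lesssim g^4m$. □

**Proof of Theorem 4:** Write $\hat H=\hat H_\ell$.

a) We check the conditions of Lemma 4a, which are obvious for $\ell=0$. For $\ell\ge1$, the bound $|\varphi_n|\le1$ gives

$$(n|\hat H|^{1/2})^{-1}\lesssim Q(\hat H)\le Q(n^{-2/(d+4)}G_1)\lesssim n^{-4/(d+4)}|G_1|^{-1/2}. \tag{14}$$

If $\ell=1$, then $d\le4$ and the right side is of order $n^{d/(d+6)-4/(d+4)}\to0$. Since $G_1$ is bounded, (6) gives $\|\hat H\|^2\lesssim Q(\hat H)$. Both conditions follow.

Only $d=2$ with $\ell\in\{2,3\}$ remains. We first show that

$$\|G_2\|\lesssim1,\qquad\int|t|^6d\mu_{G_2}\lesssim n^{22/15}. \tag{15}$$

For $\ell=2$ this is clear, because the eigenvalues of $G_2$ have order $n^{-1/5}$.

For $\ell=3$, consider step $k=2$, where $r=6$ and $D_2=10$. The eigenvalues of $G_3$ have order $n^{-1/6}$, so $m\lesssim n^{5/6}$, and $N\gtrsim1$ by (6). Let $e$ attain $N$, and split the integral $m$ according to whether $|e^\top t|\le\tau|t|$. This gives $m\lesssim\tau n^{5/6}+\tau^{-4}N$ for every $\tau>0$, hence $m\lesssim N^{1/5}n^{2/3}$. Lemma 5 now yields

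$$\Lambda^2\lesssim n^{-2/5}m^{3/5}/N\lesssim N^{-22/25}\lesssim1,\qquad\int|t|^6d\mu_{G_2}\lesssim n\alpha\lesssim(nm)^{4/5}\lesssim n^{22/15}.$$

This proves (15).

Next consider step $k=1$, where $r=4$ and $D_1=8$. By (15) and (6), $m\lesssim n^{22/15}$ and $N\gtrsim1$. Lemma 5 shows that the eigenvalues of $G_1$ satisfy

$$\Lambda^2\lesssim(m/n)^{1/2}\lesssim n^{7/30},\qquad\lambda^{-5/2}\Lambda^{-1/2}=n\alpha\lesssim(nm)^{3/4}\lesssim n^{37/20}. \tag{16}$$

Since $(\lambda\Lambda)^{-3/2}\le\lambda^{-5/2}\Lambda^{-1/2}$, (14) gives $Q(\hat H)\lesssim n^{-2/3+37/60}=n^{-1/20}$. Thus $n|\hat H|^{1/2}\to\infty$.

By (6), the density of $\mu_{G_1}$ is bounded below on a centred rectangle with sides of order $(1+\lambda)^{-1/2}$ and $(1+\Lambda)^{-1/2}$. Integrating $(t^\top\hat Ht)^2$ over this rectangle, we get

$$\|\hat H\|^2\lesssim(1+\lambda)^{1/2}(1+\Lambda)^{5/2}Q(\hat H).$$

When $\Lambda\le1$, the right side is $\lesssim n^{-1/20}$. When $\Lambda>1$, (14) and (16) bound it by a constant times

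$$n^{-2/3}\Lambda^2(1+\lambda^{-1/2})\lesssim n^{-2/3+7/30+37/100+7/600}=n^{-31/600}.$$

Hence $\hat H\to0$.

b) We show by downward induction that the eigenvalues of $G_k$ have order $n^{-2e_k}$ for $1\le k\le\ell$, with $e_k$ as in (9). This holds for $k=\ell$.

Assume it for $k+1$, and put $\eta=n^{-e_{k+1}}$. With $\varphi$ in place of $\varphi_n$, both $m$ and $N$ have order $\eta^{\beta-D_k}$. With $\varphi_n-\varphi$ in place of $\varphi_n$, the defining integrals are $\lesssim n^{-1}\eta^{-D_k}(\log n)^2$, uniformly in $e$, by Lemma 1a. This is negligible because $\beta e_{k+1}<1$. The triangle inequality therefore gives $m\asymp N\asymp\eta^{\beta-D_k}$, and so $g\asymp n^{-e_k}$.

If $k\ge1$, Lemma 5 gives $\Lambda\lesssim g^2$ and

$$\Lambda^{-(d-1)/2}\lambda^{-(r+1)/2}\le n\alpha\lesssim g^{-d-r}.$$

Hence $\lambda\gtrsim g^2$, which completes the induction.

For $k=0$ we have

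$$\tfrac14\|\hat H\|^2N\le Q(\hat H)\le Q(g^2I)\lesssim g^4m,$$

so $\|\hat H\|\lesssim n^{-2A_\ell(\beta)}$. Consequently $n|\hat H|^{1/2}\lesssim n^{1-dA_\ell(\beta)}\to0$, and Lemma 4b applies. □
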